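# The Price of Convexity in Error Whitening for FIR Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error whitening criterion (EWC) identifies an FIR system in white input noise from one lag of the error autocorrelation. Its solution can be a saddle point. We ask whether a weighted sum of lags can remove the saddle, and how much accuracy this costs. The data are stationary and Gaussian with summable correlation, the weights may depend on their statistics, and accuracy means asymptotic variance in the worst direction. A strictly convex criterion exists exactly when past inputs are identifying instruments. In that case we give explicit weights whose variance is strictly below that of the best instrumental variable (IV) estimator built from past inputs. For exponentially decaying input correlation, fixed noise levels and bounded system gain, two equivalences hold up to factors polynomial in the filter length and the logarithm of the variance. The best convex criterion matches IV with past inputs. For even filter length, the best unrestricted criterion matches IV with past and future inputs. With an ARMA input, allowing a saddle exactly doubles the number of identifiable taps. For an explicit nonrational input, convexity increases the variance by a factor exponential in the (even) filter length.**

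***Index Terms*—Convexity, error whitening, errors-in-variables, instrumental variables, Toeplitz matrices.**

## I. INTRODUCTION

Noise on the input of an adaptive filter biases the minimizer of the mean squared error. Rao, Erdogmus and Principe [1] remove this bias, for white noise, by seeking the stationary point of the error autocorrelation at a lag no shorter than the filter. Their performance surface is quadratic, but it need not be convex, and they attach a sign term to the gradient algorithm for that reason. They also report that their estimator outperforms an IV estimator with delayed inputs, and they leave the explanation open.

IV methods for noisy inputs and their optimal versions are well understood [2]–[4], and the use of both leads and lags as instruments is classical [5]. The closest precedent for removing the saddle comes from blind source separation. Belouchrani and Cichocki [6] search for a positive definite combination of symmetrized lagged covariance matrices, and [7] characterizes its existence in that setting. These works address how to find such a combination and when it exists. The variance cost of convexity has been determined for a different problem, the choice of loss in regression with exact regressors [8]. Criteria that IV methods minimize implicitly are studied in [9], for output-error models.

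In this paper, we allow any weighted sum of admissible lags and ask what is lost by requiring the sum to be convex. The gradient of every such sum uses past and future inputs symmetrically. Nevertheless, under the decay conditions of Theorems 2 and 3, convex sums extract little more information than the past alone, while unrestricted sums extract that of both sides up to a polynomial factor. To our knowledge, neither equivalence has appeared before. The proofs adapt the stability argument of Mullis and Roberts [10], the Bernstein–Szegő representation of Toeplitz matrices [11], Fekete points, and the link between divided differences and rational interpolation [12].

Section II defines the criteria and their variances. Section III treats convex criteria, and Section IV treats unrestricted ones. Section V measures the gap between them. Discussion and conclusions follow.

## II. MULTILAG ERROR WHITENING CRITERION

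Let $x_k,v_k,u_k$ be independent, real, zero-mean, stationary Gaussian sequences. The noises $v_k,u_k$ are white with variances $\sigma_v^2,\sigma_u^2>0$, and $r(l)=E[x_kx_{k-l}]$ is absolutely summable. We observe $\hat x_k=x_k+v_k$ and $\hat d_k=\mathbf w_T^T\mathbf x_k+u_k$, where $\mathbf x_k=[x_k,\dots,x_{k-n+1}]^T$.

Put $e_k=\hat d_k-\mathbf w^T\hat{\mathbf x}_k$, $\rho_e(L)=E[e_ke_{k-L}]$ and $\boldsymbol\delta=\mathbf w_T-\mathbf w$. For real weights $c_L$, define

$$J_c(\mathbf w)=2\sum_{L\ge n}c_L\rho_e(L)=\boldsymbol\delta^T\mathbf H_c\boldsymbol\delta,\qquad \mathbf H_c=\sum_{L\ge n}c_L\mathbf R_L,\tag{1}$$

where $\mathbf R_L=E[\mathbf x_k\mathbf x_{k-L}^T+\mathbf x_{k-L}\mathbf x_k^T]$. A single nonzero weight gives the noise-rejecting criterion of [1].

We write $z=e^{-j\omega}$ for the unit delay, $\int$ for the mean over the unit circle, $\langle f,g\rangle=\int f\bar g$, and $\|f\|^2=\langle f,f\rangle$. Let $\mathcal P$ be the polynomials in $z$ of degree below $n$, and let $\mathcal M$ be the closed span of $z^L$, $L\ge n$. The vectors $\boldsymbol\delta,\boldsymbol\gamma,\mathbf a,\mathbf w_T$ are the coefficients of $\Delta,\Gamma,A,W\in\mathcal P$. The reversal of $\Delta$ is $\Delta^*=z^{n-1}\bar\Delta$. The Toeplitz matrix $\mathbf T[\Psi]$ is defined by $\boldsymbol\gamma^H\mathbf T[\Psi]\boldsymbol\delta=\langle\Psi\Delta,\Gamma\rangle$. With

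$$\Phi=\sum_l r(l)z^l,\qquad c=\sum_{L\ge n}c_Lz^L,\qquad C=c+\bar c,$$

we have $\mathbf H_c=\mathbf T[C\Phi]$.

An *instrument* is a filter $f\perp\mathcal P$ with real coefficients. Its output $y_k=\sum_l f_l\hat x_{k-l}$ satisfies $E[e_ky_k]=\langle\Phi\Delta,f\rangle$. It is a *past* instrument if $f\in\mathcal M$. An $n$-dimensional space $\mathcal F$ of instruments defines an estimate $\hat{\mathbf w}$ through $\sum_{k=1}^Ne_ky_k=0$ for all $f\in\mathcal F$. Weighted overdetermined IV estimators are asymptotically of this form. We call $\mathcal F$ *identifying* if for each $\mathbf h\in\mathbb R^n$ some $f_{\mathbf h}\in\mathcal F$ satisfies $\langle\Phi\Delta,f_{\mathbf h}\rangle=\mathbf h^T\boldsymbol\delta$ for all $\boldsymbol\delta$.

*Lemma 1:* If $\mathcal F$ is identifying and consists of finite filters, then $\sqrt N\,\mathbf h^T(\hat{\mathbf w}-\mathbf w_T)$ is asymptotically normal with mean zero and variance $S(f_{\mathbf h})$, where

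$$S(f)=\int\Omega|f|^2+\sigma_v^4\int(f\bar W)^2,\qquad \Omega=(\Phi+\sigma_v^2)(\sigma_u^2+\sigma_v^2|W|^2).\tag{2}$$

*Proof:* At $\mathbf w_T$, the sum $\sum e_ky_k$ is a centered Gaussian quadratic form with uniformly bounded eigenvalues. After division by $\sqrt N$, its cumulants of order above two tend to zero. Its variance tends to (2) by the Gaussian fourth-moment formula, because the cross spectrum of $y$ and $e$ is $-\sigma_v^2f\bar W$. Finally, $N^{-1}\sum\hat{\mathbf x}_ky_k\to\mathbf h$ when $f=f_{\mathbf h}$, and the estimating equations are linear. □

The second term of (2) vanishes if $f\in\mathcal M$ or if $f$ contains only negative powers. In general,

$$\nu_-\|f\|^2\le S(f)\le\nu_+\|f\|^2,\tag{3}$$

where $\nu_-=\min(\Omega-\sigma_v^4|W|^2)>0$ and $\nu_+=\max(\Omega+\sigma_v^4|W|^2)$. Put $\kappa=\nu_+/\nu_-$.

Let $V(\mathcal F)=\max_{\|\mathbf h\|=1}S(f_{\mathbf h})$, with $V=\infty$ if $\mathcal F$ is not identifying. Apart from end effects, the stationary point of the sample version of (1) is the estimate with $\mathcal F=\{C\Gamma:\boldsymbol\gamma\in\mathbb R^n\}$. Here $f_{\mathbf h}=C\Gamma$ with $\boldsymbol\gamma=\mathbf H_c^{-1}\mathbf h$, and we write $V(c)$ for the variance. We compare four infima of $V$:

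- $V_{\rm cvx}$, over criteria with $\mathbf H_c\succ0$;
- $V_{\rm ewc}$, over all criteria (1);
- $V_{\rm past}$, over spaces of past instruments;
- $V_{\rm both}$, over all spaces of instruments.

Clearly $V_{\rm both}\le V_{\rm ewc}\le V_{\rm cvx}$. Invertibility and positive definiteness are open conditions, and $V$ is continuous in the $L^2$ norm of the filters wherever it is finite. The infima are therefore the same for finite and for square-summable filters, and we use the latter freely.

Let $\epsilon_\Delta$ be the orthogonal projection of $\Phi\Delta$ on $\mathcal M$, and put

$$s_1=\min_{\|\Delta\|=1}\|\epsilon_\Delta\|,\qquad s_2=\min_{\|\Delta\|=1}\operatorname{dist}(\Phi\Delta,\mathcal P).\tag{4}$$

Both minima are attained at real coefficients. The Riesz representation theorem defines $F\Delta\in\mathcal M$ by

$$\langle\Omega F\Delta,f\rangle=\langle\Phi\Delta,f\rangle\quad\text{for all }f\in\mathcal M.\tag{5}$$

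Since $\Omega$ and $\Phi$ are even, $F$ preserves real coefficients. Define the real symmetric matrix $\boldsymbol\Lambda$ by

$$\boldsymbol\gamma^H\boldsymbol\Lambda\boldsymbol\delta=\langle\Omega F\Delta,F\Gamma\rangle=\langle\Phi F\Delta,\Gamma\rangle.\tag{6}$$

Equivalently,

$$\boldsymbol\delta^H\boldsymbol\Lambda\boldsymbol\delta=\sup_{0\ne f\in\mathcal M}\frac{|\langle\Phi\Delta,f\rangle|^2}{\int\Omega|f|^2}.\tag{7}$$

The next lemma is the usual optimal-instrument bound [3], [4] in this notation.

*Lemma 2:* With the convention $1/0=\infty$,

$$V_{\rm past}=\frac1{\lambda_{\min}(\boldsymbol\Lambda)},\qquad \frac{\nu_-}{s_1^2}\le V_{\rm past}\le\frac{\nu_+}{s_1^2},\qquad \frac{\nu_-}{s_2^2}\le V_{\rm both}\le\frac{\nu_+}{s_2^2}.\tag{8}$$

*Proof:* For a real unit vector $\boldsymbol\delta$, we have $\langle\Phi\Delta,f_{\boldsymbol\delta}\rangle=1$. The lower bounds follow from (7), (3) and the Cauchy–Schwarz inequality. The instruments $F\Gamma$ give $S(f_{\mathbf h})=\mathbf h^T\boldsymbol\Lambda^{-1}\mathbf h$. The projections of $\Phi\Gamma$ on $\mathcal M$ and on $\mathcal P^\perp$ give $\|f_{\mathbf h}\|\le\|\mathbf h\|/s_1$ and $\|f_{\mathbf h}\|\le\|\mathbf h\|/s_2$, respectively. □

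## III. CONVEX CRITERIA AND PAST INSTRUMENTS

Both directions of the comparison use a classical property of Toeplitz matrices.

*Lemma 3:* Let $A\in\mathcal P$ have no zeros in $|z|\le1$. If $\mathbf T$ is Hermitian Toeplitz and $\mathbf T\mathbf a=\mathbf 0$, then $\mathbf T=\mathbf 0$.

*Proof:* The rule $\Delta\bar\Gamma\mapsto\boldsymbol\gamma^H\mathbf T\boldsymbol\delta$ defines a linear functional on the span of $z^l$, $|l|<n$. It vanishes on every $A\bar\Gamma+\Delta\bar A=z^{1-n}(A\Gamma^*+\Delta A^*)$. The polynomial $A^*$ has degree exactly $n-1$ and is coprime to $A$. Hence $(\Gamma^*,\Delta)\mapsto A\Gamma^*+\Delta A^*$ has a one-dimensional kernel, and its image has the full dimension $2n-1$. □

*Theorem 1 (Explicit Convex Criterion):* Suppose that $V_{\rm past}<\infty$. For $0<\mu<\lambda_{\min}(\boldsymbol\Lambda)$, set

$$\mathbf a=(\boldsymbol\Lambda-\mu\mathbf I)^{-1}[1,0,\dots,0]^T,\qquad c=\frac{FA}{A}.\tag{9}$$

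Then $c\in\mathcal M$ has real coefficients, and

$$\mathbf H_c=\mu\mathbf I+\mathbf T[\Omega|c|^2]+A(0)\,\mathbf T[|A|^{-2}]\succ0.\tag{10}$$

Moreover, $V(c)\le(1-\frac1{2\kappa})/\mu$. Consequently,

$$V_{\rm cvx}\le\Big(1-\frac1{2\kappa}\Big)V_{\rm past}.\tag{11}$$

*Proof:* Let $\mathcal Q$ be the positive definite form with matrix $\boldsymbol\Lambda-\mu\mathbf I$. Since $z\mathcal M\subset\mathcal M$, (7) gives $\mathcal Q(zg)\ge\mathcal Q(g)$ whenever $\deg g\le n-2$. By (9), $A(0)=\mathcal Q(A)>0$, and $A$ is $\mathcal Q$-orthogonal to every such $zg$. If $A=(z-\alpha)g$, then $\alpha g=zg-A$, so

$$|\alpha|^2\mathcal Q(g)=\mathcal Q(zg)+\mathcal Q(A)>\mathcal Q(g).$$

Thus $A$ has no zeros in $|z|\le1$, and $c\in\mathcal M$. Its coefficients are real because those of $A$ and $FA$ are.

For $\Gamma\in\mathcal P$, we obtain from (6), (5) and the mean value property, in that order,

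$$\begin{aligned}
\langle c\Phi A,\Gamma\rangle&=\boldsymbol\gamma^H\boldsymbol\Lambda\mathbf a=\mu\langle A,\Gamma\rangle+\overline{\Gamma(0)},\\
\langle\bar c\Phi A,\Gamma\rangle&=\langle\Phi A,c\Gamma\rangle=\langle\Omega|c|^2A,\Gamma\rangle,\\
\overline{\Gamma(0)}&=A(0)\,\overline{\textstyle\int\Gamma/A}=A(0)\langle|A|^{-2}A,\Gamma\rangle.
\end{aligned}$$

The two sides of the equality in (10) therefore agree on $\mathbf a$. By Lemma 3 they are equal.

Now let $\|\mathbf h\|=1$, $\boldsymbol\gamma=\mathbf H_c^{-1}\mathbf h$ and $\tau=\int\Omega|c\Gamma|^2$. By (10),

$$\tau\le\boldsymbol\gamma^T\mathbf h-\mu\|\boldsymbol\gamma\|^2\le\frac1{4\mu}.$$

The instruments $c\Gamma$ and $\bar c\Gamma$ are orthogonal, and $S(c\Gamma)=S(\bar c\Gamma)=\tau$. The parallelogram law and (3) give

$$S(C\Gamma)=4\tau-S(c\Gamma-\bar c\Gamma)\le4\tau-2\nu_-\|c\Gamma\|^2\le(4-2/\kappa)\tau.$$

This bounds $V(c)$. Letting $\mu\uparrow\lambda_{\min}(\boldsymbol\Lambda)$ proves (11). □

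For the converse we use the Bernstein–Szegő representation at an arbitrary point of the disc, and we include its short proof.

*Lemma 4:* Let $\mathbf H\succ0$ be Toeplitz, let $|\zeta|<1$, and let $K\in\mathcal P$ have coefficient vector $\mathbf H^{-1}[1,\bar\zeta,\dots,\bar\zeta^{n-1}]^T$. Then $K$ has no zeros in $|z|\le1$, and

$$\mathbf H=\mathbf T\Big[\frac{K(\zeta)P_\zeta}{|K|^2}\Big],\qquad P_\zeta=\frac{1-|\zeta|^2}{|z-\zeta|^2}.\tag{12}$$

*Proof:* In the inner product defined by $\mathbf H$, we have $\langle\Gamma,K\rangle_{\mathbf H}=\Gamma(\zeta)$, so $K(\zeta)>0$. Suppose that $K=(z-\alpha)g$. Since $\|zg\|_{\mathbf H}=\|g\|_{\mathbf H}$, the number $\theta=\langle zg,g\rangle_{\mathbf H}/\|g\|_{\mathbf H}^2$ has modulus below one. Expanding $\langle(z-\zeta)g,K\rangle_{\mathbf H}=0$ gives $\bar\alpha(\theta-\zeta)=1-\zeta\bar\theta$. As $|1-\zeta\bar\theta|>|\theta-\zeta|$, it follows that $|\alpha|>1$.

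The Poisson formula now gives $K(\zeta)\int P_\zeta\Gamma/K=\Gamma(\zeta)$. Both matrices in (12) thus agree on the coefficient vector of $K$, and Lemma 3 applies. □

*Theorem 2 (Lower Bound for Convex Criteria):* If $\mathbf H_c\succ0$, then every $\Delta\in\mathcal P$ with real coefficients satisfies

$$\nu_-\|\Delta\|_\infty^2\le32n^2\,V(c)\,\|\epsilon_\Delta\|_\infty^2.\tag{13}$$

In particular, if $s_1>0$ and the integer $D\ge n$ satisfies $\sum_{l>D}|r(l)|\le s_1$, then

$$\frac{V_{\rm past}}{128\,\kappa n^2D}\le V_{\rm cvx}<V_{\rm past}.\tag{14}$$

*Proof:* Choose $\zeta$ to maximize $|\Delta|$ on the circle $|\zeta|=1-1/(2n)$. The maximum principle for $\Delta^*$ gives

$$|\Delta(\zeta)|\ge|\zeta|^{n-1}\|\Delta\|_\infty\ge\|\Delta\|_\infty/2.$$

Take $K$ from Lemma 4 with $\mathbf H=\mathbf H_c$, and put $b=\boldsymbol\delta^T\mathbf H_c\boldsymbol\delta$. Since $c\Delta\in\mathcal M$,

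$$b=2\langle\epsilon_\Delta,c\Delta\rangle\le2\|\epsilon_\Delta\|_\infty\|cK\|\,\|\Delta/K\|.$$

As $P_\zeta\ge1/(4n)$, (12) gives $\|\Delta/K\|^2\le4nb/K(\zeta)$. Together with the Cauchy–Schwarz inequality for $\mathbf H_c$, this yields

$$|\Delta(\zeta)|^2\le bK(\zeta)\le16n\|\epsilon_\Delta\|_\infty^2\|cK\|^2.$$

The vector $[1,\bar\zeta,\dots,\bar\zeta^{n-1}]^T$ has squared norm at most $n$. Taking its real and imaginary parts as $\mathbf h$ in the definition of $V(c)$ gives

$$2\nu_-\|cK\|^2=\nu_-\|CK\|^2\le nV(c).$$

This proves (13).

Now let $\Delta$ attain $s_1$. The first $D$ coefficients of $\epsilon_\Delta$ have absolute sum at most $\sqrt D\,s_1$. The others have absolute sum at most $\sqrt n\sum_{l>D}|r(l)|$. Hence $\|\epsilon_\Delta\|_\infty\le2\sqrt D\,s_1$, while $\|\Delta\|_\infty\ge1$. Combining (13), (8) and (11) proves (14). □

## IV. UNRESTRICTED CRITERIA AND TWO-SIDED INSTRUMENTS

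A general IV estimator chooses $n$ filters independently, whereas a criterion uses $n$ shifts of one even filter. The next theorem bounds the cost of this restriction.

*Theorem 3 (Accuracy of Unrestricted Criteria):* There is an absolute constant $k_0$ with the following property. If $n$ is even, $s_2>0$, and the integer $D\ge n$ satisfies $\sum_{|l|>D}l^2|r(l)|\le s_2$, then

$$V_{\rm both}\le V_{\rm ewc}\le\kappa D^{k_0}V_{\rm both}.\tag{15}$$

*Proof:* Here and in the appendices, $\lesssim$ hides a factor $D^k$ with $k$ absolute. Since $D\ge n\ge2$, this absorbs absolute constants and powers of $n$. We use Markov's inequality [13]: a polynomial of degree $k$ satisfies $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$.

*Step 1: Reduction to an interval.* Let $n=2m$. Regard even functions of $\omega$ as functions of $t=\cos\omega$, and let $\Pi$ be the real polynomials in $t$ of degree below $m$. The real symmetric and antisymmetric elements of $\mathcal P$ are $z^{m-1}(1\pm z)g$ with $g\in\Pi$. If $\Gamma$ and $\Delta$ have the same symmetry and correspond to $g$ and $p$, then

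$$\boldsymbol\delta^T\mathbf H_c\boldsymbol\gamma=2\int C\,(1\pm t)\,g\,(\Phi p-q)\qquad\text{for all }q\in\Pi.\tag{16}$$

The term in $q$ vanishes because $C$ annihilates polynomials of degree below $n$.

By (4), $\|(1\pm z)(\Phi p-q)\|^2\ge s_2^2\|(1\pm z)p\|^2$. Adding the two inequalities gives

$$\|\Phi p-q\|\ge s_2\|p\|,\qquad p,q\in\Pi.\tag{17}$$

Thus $\mathcal U=\{\Phi p-q:p,q\in\Pi\}$ has dimension $n$. We give it the maximum norm on $[-1,1]$. For some $B$ with $1\le B\lesssim1$,

$$\|\varphi'\|_\infty\le B\|\varphi\|_\infty,\qquad\varphi\in\mathcal U.\tag{18}$$

To see this, let $\varphi=\Phi p-q$, and let $\Phi_1$ be the part of $\Phi$ with lags beyond $D$. The hypothesis bounds $\Phi_1$ and its $t$-derivative by $s_2$. By (17), $\|p\|_\infty\le\sqrt n\,\|\varphi\|_\infty/s_2$. Now apply Markov's inequality to $p$ and to $\varphi-\Phi_1p$, which is a polynomial of degree at most $2D$.

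*Step 2: Interpolation nodes.* Put $\varrho=1/(2B)$ and $I=[-1+\varrho,1-\varrho]$. By (18), $\|\varphi\|_\infty\le2\max_I|\varphi|$ on $\mathcal U$. Choose $X=\{t_1,\dots,t_n\}\subset I$ to maximize $|\det[\varphi_j(t_i)]|$ for a basis of $\mathcal U$.

By Cramer's rule, the cardinal interpolation functions are bounded by $1$ on $I$, and hence by $2$ on $[-1,1]$. Data bounded by $1$ on $X$ therefore have an interpolant in $\mathcal U$ of norm at most $2n$. Applying (18) to the cardinal functions shows that the points of $Y_0=X\cup\{-1,1\}$ are at least $\varrho$ apart.

For a finite set $Y$, denote the divided difference by

$$[Y]\psi=\sum_{a\in Y}\frac{\psi(a)}{\prod_{b\in Y\setminus\{a\}}(a-b)}.$$

It annihilates polynomials of degree at most $|Y|-2$, and $[Y\cup\{a\}]((t-a)\psi)=[Y]\psi$ for $a\notin Y$.

Let $Z(t)=\prod_i(t-t_i)$. On polynomials of degree at most $m$, use the norm $|g|_X=\sum_i|g(t_i)/Z'(t_i)|$. Lagrange's formula gives, for complex $t\notin X$,

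$$|g(t)|\le\frac{|Z(t)|}{\operatorname{dist}(t,X)}\,|g|_X.\tag{19}$$

Define functionals on $\mathcal U$ by $(\mathcal L_0g)\varphi=[X](g\varphi)$ and $(\mathcal L_\pm g)\varphi=[X\cup\{\pm1\}](g\varphi)$, where only the indicated endpoint is added. Interpolating signs on $X$ and using (19), we find

$$\frac{|g|_X}{2n}\le\|\mathcal L_0g\|,\qquad \|\mathcal L_\pm g\|\le\frac{2|g|_X}{\varrho}.\tag{20}$$

Also, $\mathcal L_\pm((t\mp1)g)=\mathcal L_0g$ for $g\in\Pi$.

*Step 3: One weight function for both symmetries.* Appendix A provides $\xi\in[-1,1]$ such that, for both signs,

$$\|\mathcal L_\pm((t-\xi)g)\|\gtrsim|g|_X,\qquad g\in\Pi.\tag{21}$$

The functional $\mathcal D\psi=[Y_0]((t-\xi)\psi)$ annihilates polynomials of degree below $n$, and

$$\mathcal D((1\pm t)g\varphi)=\pm\big(\mathcal L_\pm((t-\xi)g)\big)\varphi.$$

Appendix B smooths $\mathcal D$ into a bounded, real, even function $C$ that annihilates the same polynomials and satisfies

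$$\|Cg\|_\infty\lesssim|g|_X\lesssim\max_{\varphi\in\mathcal U,\ \|\varphi\|_\infty\le1}\int C\,(1\pm t)\,g\varphi,\qquad g\in\Pi.\tag{22}$$

In particular, $C=c+\bar c$ for some $c\in\mathcal M$ with real coefficients.

*Step 4: The variance.* Let $\Gamma=z^{m-1}(1\pm z)g$, and let $\varphi=\Phi p-q$ attain the maximum in (22). By (17), the corresponding $\boldsymbol\delta$ has norm at most $2/s_2$. Then (16) and (22) give

$$\|\mathbf H_c\boldsymbol\gamma\|\gtrsim s_2|g|_X\gtrsim s_2\|C\Gamma\|.$$

The matrix $\mathbf H_c$ preserves the two orthogonal symmetry classes. It is therefore invertible, and $\|\mathbf H_c\boldsymbol\gamma\|\gtrsim s_2\|C\Gamma\|$ holds for every real $\boldsymbol\gamma$. By (3) and (8), $V(c)\lesssim\nu_+/s_2^2\le\kappa V_{\rm both}$. □

Suppose that $|r(l)|\le r_0a^{|l|}$ with $a<1$. By (8), both Theorems 2 and 3 then allow $D=O(n+\log(2+V))$, where $V$ is the relevant IV variance. The implied constant depends only on $r_0$, $a$ and $\nu_-$. This gives the two equivalences stated in the abstract.

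## V. THE PRICE OF CONVEXITY

*1) Number of Identifiable Taps:* Let $d_x$ be the degree of $\Phi_+(z)=\sum_{l\ge1}r(l)z^l$ as a rational function, with $d_x=\infty$ if it is not rational. A minimum-phase ARMA$(p,q)$ input without common factors has $d_x=\max(p,q)$.

*Theorem 4 (Exact Thresholds):* For every $n\ge1$, the following are equivalent:

1. Some $J_c$ is strictly convex.
2. Only $\mathbf w=\mathbf w_T$ gives $\rho_e(L)=0$ for all $L\ge n$.
3. $V_{\rm past}<\infty$.
4. $n\le d_x$.

In contrast, some $J_c$ has a unique stationary point if and only if $n\le2d_x$.

*Proof:* Statement 1 implies statement 2 by (1). Since $\rho_e(L)=\langle\epsilon_\Delta,z^L\Delta\rangle$ for $L\ge n$, statement 2 implies $s_1>0$. This is statement 3 by (8), and it implies statement 1 by Theorem 1. Moreover, $s_1=0$ exactly when $\Phi_+\Delta\in\mathcal P$ for some nonzero $\Delta\in\mathcal P$, that is, when $d_x<n$.

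Similarly, $s_2=0$ exactly when $\Phi$ is rational of degree below $n$. By partial fractions, $\Phi$ is rational if and only if $\Phi_+$ is. Its degree is then $2d_x$, because $\Phi_+(z)$ and $\Phi_+(1/z)$ have disjoint poles. Hence $n>2d_x$ forces $V_{\rm both}=\infty$, and every $\mathbf H_c$ is singular.

Suppose now that $n\le2d_x$. Each nontrivial symmetry class consists of the polynomials $z^{k-1}U(z)p(t)$ with $\deg p<k$, where $U\in\{1,1+z,1-z,1-z^2\}$ and $2k+\deg U=n+1$. The corresponding block of $\mathbf H_c$ is the form $\int C|U|^2\Phi pg$.

Since $s_2>0$, the space $\{\Phi p-q:\deg p,\deg q<k\}$ has dimension $2k$. Choose a set $X\subset(-1,1)$ of $2k$ nodes on which it interpolates arbitrary data. Adjoin the zeros of $|U|^2$, viewed as a polynomial in $t$. The divided difference on these $n+1$ nodes annihilates polynomials of degree below $n$.

Using this functional in place of integration against $C$ turns the block into a nonzero multiple of $[X](\Phi pg)$. That form is nonsingular: a null vector $g$ satisfies $[X](g(\Phi p-q))=0$ for all $p,q$, so $g$ vanishes on $X$. The Fejér means of the corresponding even measure on the circle are admissible functions $C$ and converge weakly to it. Each block is thus nonsingular for some $c$, and a generic linear combination makes both nonsingular. □

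For example, let $n=2m$, and let $r(l)$ be nonzero only at $l=0,\pm m$, as for white noise with one echo. Then $d_x=m$, so $V_{\rm cvx}=V_{\rm past}=\infty$. Yet the single lag $L=n$ gives

$$\mathbf R_n=r(m)\begin{bmatrix}\mathbf 0&\mathbf I\\ \mathbf I&\mathbf 0\end{bmatrix}.$$

This is a perfectly conditioned saddle, with variance at most $2\nu_+/r(m)^2$.

*2) An Exponential Gap:* Convexity can be costly even when it is attainable at every length.

*Theorem 5:* Fix $0<a<1$. Let $r(l)=a^{|l|}/|l|$ for $l\ne0$, and fix $r(0)\ge2\log(1+a)$, so that $\Phi\ge0$. Put $\chi_\pm=(1+\sqrt{1\pm a})^2/a>1$. If $n\to\infty$ through even values, with fixed noise variances and bounded $\|W\|_\infty$, then

$$\lim V_{\rm ewc}^{1/n}=\chi_+^2,\qquad \liminf V_{\rm cvx}^{1/n}\ge\chi_+^2\chi_-^2.\tag{23}$$

*Proof:* Since $r(l)=\int_0^at^{l-1}dt$ for $l\ge1$, every $\Delta$ with real coefficients satisfies

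$$\epsilon_\Delta(z)=z^n\int_0^a\frac{\Delta^*(t)}{1-tz}\,dt.\tag{24}$$

Let $\pi_k$ be the orthonormal Legendre polynomials of $[0,a]$. Their zeros lie in $(0,a)$, so $|\pi_k(1)|\le|\pi_k(z)|\le|\pi_k(-1)|$ on the unit circle. The classical asymptotics [11] give $|\pi_k(\mp1)|^{1/k}\to\chi_\pm$. By orthogonality,

$$\Theta_k(z):=\int_0^a\frac{\pi_k(t)}{1-tz}\,dt=\frac1{\pi_k(1/z)}\int_0^a\frac{\pi_k(t)^2}{1-tz}\,dt.$$

Hence $|\pi_k\Theta_k|\le1/(1-a)$ on the circle. Taking $\Delta^*=\pi_{n-1}$ in (13) proves the second claim.

For the first claim, it suffices to show that $s_2^{1/n}\to1/\chi_+$, because Theorem 3 then applies with $D=O(n)$. We use the identity

$$\operatorname{dist}(\Phi\Delta,\mathcal P)^2=\|\epsilon_\Delta\|^2+\|\epsilon_{\Delta^*}\|^2.$$

For an upper bound, let $n=2m$, $G=(1-z)z^{m-1}\pi_{m-1}(1/z)$ and $\Delta^*=G\pi_{m-1}$. Then $\Delta=-\Delta^*$. By (24), $z^{-n}\epsilon_\Delta$ is the part of $\bar G\,\Theta_{m-1}$ with nonnegative powers, so $\|\epsilon_\Delta\|\le2/(1-a)$. Also $\|\Delta\|\ge2\pi_{m-1}(-1)^2/\sqrt n$. Thus $\limsup s_2^{1/n}\le1/\chi_+$.

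For a lower bound, reversal symmetry lets us take a real unit minimizer with $\Delta^*=\pm\Delta$. Let $b_i$ be its zeros in $(0,a)$, with multiplicity, and put $\phi=\prod_i(z-b_i)/(1-b_iz)$. The points $1/b_i$ are also zeros, so $f=\phi\Delta\in\mathcal P$. This polynomial has constant sign on $[0,a]$, and $|f|=|\Delta|$ on the circle. By (24) and Markov's inequality,

$$s_2\ge|\langle\epsilon_\Delta,z^n\phi\rangle|=\int_0^a|f(t)|\,dt\ge\frac a{4n^2}\max_{[0,a]}|f|.$$

The ellipse through $-1$ with foci $0,a$ encloses the unit circle. Bernstein's growth inequality [13] bounds $|f|$ on and inside that ellipse by $\chi_+^{n-1}\max_{[0,a]}|f|$. Since $\|f\|=1$, we obtain $s_2\ge a\chi_+^{1-n}/(4n^2)$. □

For $a=1/2$, we have $\chi_-^2=(3+2\sqrt2)^2>33$. Convexity then multiplies the best variance by more than $33^n$ for all large even $n$.

## VI. DISCUSSION

*1) The Sign Term Does Not Replace Convexity:* The EWC-LMS algorithm of [1] moves along

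$$\operatorname{sign}(Q)\,\big(e_k\hat{\mathbf x}_k-\tfrac12\dot e_k\dot{\hat{\mathbf x}}_k\big),\qquad Q=e_k^2-\tfrac12\dot e_k^2,$$

where a dot denotes a difference at lag $L\ge n$. At $\mathbf w_T$, the errors $e_k,e_{k-L}$ are independent with a common variance $\sigma_e^2$. Given both, $\hat{\mathbf x}_k$ has mean $-\sigma_v^2\mathbf w_Te_k/\sigma_e^2$, and likewise at time $k-L$. In polar coordinates, $Q=\frac12R^2(\cos2\theta+\sin2\theta)$. The mean direction is therefore

$$-\sigma_v^2\mathbf w_T\frac{E|Q|}{\sigma_e^2}=-\frac{2\sqrt2}{\pi}\sigma_v^2\mathbf w_T.$$

This is about 90% of the corresponding LMS drift. A nonzero $\mathbf w_T$ is thus not an equilibrium of the averaged recursion, contrary to what [1, Theorem 4] suggests.

*2) Adaptation With a Convex Criterion:* Let $\tilde x,\tilde d$ be $\hat x,\hat d$ filtered by a finite $c$, and put $\tilde e_k=\tilde d_k-\mathbf w^T\tilde{\mathbf x}_k$. The direction $e_k\tilde{\mathbf x}_k+\tilde e_k\hat{\mathbf x}_k$ costs $O(n)$ operations plus two scalar filters. Its mean at fixed $\mathbf w$ is $\mathbf H_c(\mathbf w_T-\mathbf w)$, so the averaged flow is globally stable when $\mathbf H_c\succ0$.

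Convex weights can be designed without knowing the system or the noise levels. Replacing $\Omega$ by $1$ in (5)–(7) makes (9) depend only on $r(1),r(2),\dots$, which the input noise does not alter. The proof of Theorem 1 then gives $\mathbf H_c\succ\mu\mathbf I+\mathbf T[|c|^2]$ and $V(c)\le\nu_+/(2\mu)$ for $0<\mu<s_1^2$.

*3) Scope:* The results concern asymptotic variance with fixed weights. They do not bound the number of lags needed or the effect of estimating the weights from finite data. The lower bounds do not cover estimators that use output instruments or estimate and subtract the noise variance [2].

## VII. CONCLUSION

In the Gaussian FIR model, the saddle of the error whitening criterion can be removed exactly when past inputs identify the system. The weights (9) remove it and improve on the optimal IV estimator based on those inputs. Under the stated decay conditions, convexity confines the improvement to a polynomial factor, whereas unrestricted criteria of even length come within a polynomial factor of optimal two-sided IV. Keeping the saddle doubles the identifiable length for ARMA inputs and can reduce the variance exponentially. The sharp polynomial factors and a finite-sample theory remain open.

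## APPENDIX A

We prove (21). Define the continuous functions

$$\lambda_\pm(\xi)=\min\{\|\mathcal L_\pm((t-\xi)g)\|:g\in\Pi,\ |g|_X=1\}.$$

By (20), $\lambda_+(1)$ and $\lambda_-(-1)$ are at least $1/(2n)$. If the two functions never agree on $[-1,1]$, one exceeds the other throughout, and an endpoint satisfies (21). Otherwise, let $\lambda_+(\xi)=\lambda_-(\xi)=\lambda$. We show that

$$\lambda':=\lambda+\lambda_-(1)\gtrsim1,$$

so that either $\xi$ or $1$ satisfies (21).

Let $g_\pm$ attain the two minima at $\xi$. Consider the hyperplane $\mathcal Z=\{\Phi p-q:p(\xi)=0\}$ of $\mathcal U$. For $\varphi\in\mathcal Z$, write $\varphi=\varphi(\xi)+(t-\xi)\tilde\varphi$. Then $(t\mp1)\tilde\varphi\in\mathcal U$, and $\|\tilde\varphi\|_\infty\le B\|\varphi\|_\infty$ by (18). Since $[X]g_\pm=0$,

$$|(\mathcal L_0g_\pm)\varphi|=\big|\big(\mathcal L_\pm((t-\xi)g_\pm)\big)\big((t\mp1)\tilde\varphi\big)\big|\le2B\lambda\|\varphi\|_\infty.$$

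By the Hahn–Banach theorem, each $\mathcal L_0g_\pm$ lies within $2B\lambda$ of the one-dimensional annihilator of $\mathcal Z$. By (20), there are thus real $\theta_\pm$ with $\max|\theta_\pm|=1$ and

$$|\theta_+g_++\theta_-g_-|_X\lesssim\lambda.$$

Let $g$ be one of $g_\pm$ whose coefficient has modulus one, and put $G=(t-\xi)g$. The upper bound in (20) gives $\|\mathcal L_\pm G\|\lesssim\lambda$ for both signs.

We also have $|G|_X\ge\varrho/4$. Indeed, $[X]g=0$ means that no node carries more than half of $|g|_X=1$, and at most one node is closer than $\varrho/2$ to $\xi$.

Let $h$ attain $\lambda_-(1)$. Choose real $a,b$ with $|a|+|b|=1$ such that $aG+b(t-1)h$ vanishes at $-1$. Then

$$aG+b(t-1)h=(t+1)p\qquad\text{for some }p\in\Pi.$$

Applying $\mathcal L_-$ and (20) gives $|p|_X\lesssim\lambda'$. Applying $\mathcal L_+$ gives

$$b\,\mathcal L_0h=\mathcal L_+((t+1)p)-a\,\mathcal L_+G,$$

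so $|b|\lesssim\lambda'$. Finally, $|a|\,|G|_X\le2|p|_X+2|b|$ gives $|a|\lesssim\lambda'$. Hence $1=|a|+|b|\lesssim\lambda'$. □

## APPENDIX B

We prove (22). Move each $a\in Y_0$ to a complex point $a'$ with $|a'-a|\le\varrho'=\varrho/(4n)$. For $g\in\Pi$, set

$$\psi_a=\frac{g(a')}{\prod_{b\in Y_0\setminus\{a\}}(a'-b')},\qquad M_a=\prod_{b\in X\setminus\{a\}}|a-b|.$$

The maximum principle and (19), applied on $|t-a|=\varrho'$, bound the numerator by $(1+\frac1{4n})^nM_a|g|_X/\varrho'$. The denominator has modulus at least $(1-\frac1{2n})^{n+1}\varrho^2M_a$. Thus $|\psi_a|\lesssim|g|_X$ throughout this polydisc. By Cauchy's estimates, displacements of size at most $\eta\le\varrho'/2$ change $\psi_a$ by $\lesssim\eta|g|_X$.

For such displacements within $[-1,1]$, let $\mathcal D'$ be $\mathcal D$ with the moved nodes. Then

$$\mathcal D'((1\pm t)g\varphi)=\sum_{a\in Y_0}(a'-\xi)(1\pm a')\varphi(a')\psi_a.$$

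By (18), this differs from $\mathcal D((1\pm t)g\varphi)$ by $\lesssim\eta|g|_X\|\varphi\|_\infty$. Take $\eta=D^{-k}$, with $k$ absolute and large enough that this error is at most half the lower bound in (21) when $\|\varphi\|_\infty\le1$.

Now let the $a'$ be independent, each uniform on a subinterval of $[-1,1]$ of length $\eta$ containing $a$. The average of $\mathcal D'$ annihilates polynomials of degree below $n$ and retains half of that lower bound. It has a bounded density $\vartheta(t)$, and the bound on $\psi_a$ gives

$$\|\vartheta g\|_\infty\lesssim|g|_X/\eta\lesssim|g|_X.$$

The function $C=\pi|\sin\omega|\,\vartheta(\cos\omega)$ represents the same functional on the circle and satisfies (22). □
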